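# Sharp tail thresholds for shrinkage estimation of the mean vector in elliptical models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study Baranchik type estimators, with a bounded non-negative shrinkage function $r$, for the mean of $N$ jointly elliptical $p$-vectors. Here $N>p\ge3$, the covariance is finite and unknown, and the loss is invariant quadratic. One index $\kappa\in[0,\infty]$ of the radial tail governs how $r$ may behave at infinity. It equals $\infty$ for normal errors and $\nu-2$ for Student errors with $\nu$ degrees of freedom.

A non-zero Schwartz function $r$ can give a minimax estimator if and only if $\kappa<p$. An estimator dominating the James–Stein estimator can have $r$ tending to a limit other than the James–Stein constant if and only if $\kappa<2$. It can have $r$ absolutely continuous and eventually strictly decreasing if and only if $\kappa<\infty$. The known necessary conditions for such domination are therefore not robust, and these thresholds give their exact range of validity.

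As an application, we take the normal-theory Bayes equivariant rule for the harmonic prior plus an atom of weight $w$. It dominates the James–Stein estimator under all these laws when $0<w\le2/(N-p+2)$. This range can be enlarged if and only if $\kappa<N-p+4$.

*Key Words and Phrases:* Dominated variation, Elliptically contoured distribution, Harmonic prior, James–Stein estimator, Minimax, Robustness, Schwartz space.

## 1 Introduction

Many sufficient conditions for a shrinkage estimator to improve on the sample mean remain valid when normal errors are replaced by elliptically contoured ones. See Cellier et al. (1989), Srivastava and Bilodeau (1989) and Fourdrinier et al. (2003). Arashi (2012) stated that the necessary conditions of Maruyama and Strawderman (2005) for improving on the James–Stein estimator are robust in the same way. We determine exactly for which elliptical laws this is true.

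Let $N>p\ge3$ and consider the model
$$
Y_i=\theta+\Sigma^{1/2}e_i,\quad 1\le i\le N,\qquad (e_1',\dots,e_N')'=RU. \tag{1.1}
$$
The vector $U$ is uniform on the unit sphere of $\mathbb R^{Np}$. The radius $R>0$ is independent of $U$ and has a fixed law with $E(R^2)<\infty$. The vector $\theta\in\mathbb R^p$ and the positive definite matrix $\Sigma$ are unknown, and the loss is $N(\delta-\theta)'\Sigma^{-1}(\delta-\theta)$.

Let $\bar Y$ be the sample mean and $S=\sum_i(Y_i-\bar Y)(Y_i-\bar Y)'$. Let $\mathcal B$ be the set of bounded Borel functions $r:[0,\infty)\to[0,\infty)$. For $r\in\mathcal B$ put
$$
\delta_r=\Big(1-\frac{r(F)}F\Big)\bar Y,\qquad F=N\bar Y'S^{-1}\bar Y. \tag{1.2}
$$
Throughout,
$$
m=N-p,\qquad a=\frac{p-2}{m+2},\qquad\text{so that }(m+2)(1+a)=N.
$$
The James–Stein estimator $\delta_{JS}$ has $r\equiv a$, and its positive part has $r(t)=\min(t,a)$.

One estimator is *as good as* another if its risk is nowhere larger. It *dominates* the other if, in addition, its risk is somewhere smaller. The sample mean is minimax with constant risk, so $\delta_r$ is minimax exactly when it is as good as $\bar Y$.

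In this notation, Theorem 3.1 of Arashi (2012) is the condition of Baranchik (1970): $\delta_r$ is minimax if $r$ is non-decreasing and $r\le2a$. His Theorem 3.2 concerns a class of laws that includes the normal scale mixtures with finite covariance. It states that a bounded absolutely continuous $r$ for which $\delta_r$ dominates $\delta_{JS}$ must satisfy the following conditions.

(i) The derivative $r'$ is not eventually negative.

(ii) If $tr'(t)$ has a limit at infinity, that limit is $0$.

(iii) If $r$ has a limit at infinity and $tr'(t)\to0$, that limit is $a$.

His argument is $F/N$, so his bound and limit are ours divided by $N$. He displays $\delta_{JS}$ with the constant $p-2$. We use the optimal constant, to which his condition (iii) corresponds. Condition (ii) holds for every bounded absolutely continuous $r$, so only (i) and (iii) need study.

Arashi also takes $r$ in the Schwartz space. A non-negative, non-decreasing Schwartz function is zero, and (iii) excludes all Schwartz functions. This raises the question of whether that space contains any useful shrinkage function.

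The answers depend on one number. Let $\rho$ have the law $x^2P(R\in dx)/E(R^2)$, and let $T(x)=P(\rho>x)$. Define
$$
\kappa=\inf\big\{\sigma\ge0:\ \text{for some }C,\ \ T(y)\le C(x/y)^\sigma T(x)\ \text{ whenever }0<y\le x\big\}, \tag{1.3}
$$
with $\inf\emptyset=\infty$. This is the upper Matuszewska index of $1/T$. It is finite exactly when $T$ is positive and of dominated variation.

If $\kappa<\sigma$, then $T(x)\ge cx^{-\sigma}$ for large $x$. Hence $\kappa=\infty$ whenever $R$ has all moments, as in the normal case. For Student errors, with joint density proportional to $(1+\sum\|e_i\|^2/\nu)^{-(Np+\nu)/2}$ and $\nu>2$, we have $\kappa=\nu-2$.

Moments alone do not determine $\kappa$. If $\rho=\exp(e^i)$ with probability proportional to $1/i!$, $i\ge1$, then $\kappa=\infty$, although $R$ has no moment of order above two.

We need one standard fact about this index (see Bingham et al., 1987, Chapter 2).

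**Lemma 1.1.** *Let $0<s<\infty$. Then $\kappa<s$ if and only if, for some $C$, $E[\min(\rho,x)^s]\le Cx^sT(x)$ for all $x>0$.*

**Proof:** Put $I(x)=E[\min(\rho,x)^s]=s\int_0^xy^{s-1}T(y)\,dy$. If $\kappa<s$, the bound follows by inserting (1.3) with $\kappa<\sigma<s$.

Conversely, the bound says that $xI'(x)\ge\epsilon I(x)$ almost everywhere, where $\epsilon=s/C\le s$. Thus $I(x)/x^\epsilon$ is non-decreasing, and for $y\le x$,
$$
y^sT(y)\le I(y)\le(y/x)^\epsilon I(x)\le C(y/x)^\epsilon x^sT(x).
$$
Hence $\kappa\le s-\epsilon$. ∎

Our objective is to prove the following equivalences for every law in (1.1).

| There is $r\in\mathcal B$ such that | if and only if | Student errors |
|---|---|---|
| $\delta_r$ is minimax and $r$ is a non-zero Schwartz function | $\kappa<p$ | $\nu<p+2$ |
| $\delta_r$ is minimax and $r$ has a limit above $2a$ | $\kappa<2$ | $\nu<4$ |
| $\delta_r$ dominates $\delta_{JS}$ and $r$ has a limit other than $a$ | $\kappa<2$ | $\nu<4$ |
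| $\delta_r$ dominates $\delta_{JS}$ and $r(t)=a+(1+t)^{-\gamma}$ for large $t$, with $\gamma>0$ given | $\kappa<2+2\gamma$ | $\nu<4+2\gamma$ |
| $\delta_r$ dominates $\delta_{JS}$ and $r$ is absolutely continuous and eventually strictly decreasing | $\kappa<\infty$ | all $\nu$ |

Student laws belong to Arashi's class, so his Theorem 3.2 needs a tail restriction. Its proof uses a value of $\theta$ that depends on the mixing variable, whereas a risk comparison needs one $\theta$ for all normal components.

The closest earlier results concern normal errors with known covariance. Besides Maruyama and Strawderman (2005), Maruyama and Takemura (2024) show, under mild conditions, that a rule which stops shrinking outside a ball is not minimax. Maruyama and Takemura (2025) construct estimators dominating the James–Stein estimator whose shrinkage functions increase slowly to its constant. Perng (1970) gave examples of a related kind, in which heavy tails destroy the admissibility of invariant procedures. To our knowledge, the thresholds above have not been obtained before.

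## 2 Risk Derivations

In this section we write every risk difference as an average over $\rho$ of a function that does not involve the law of $R$. We then derive one lemma that rules out domination and one that produces it. The letters $c$ and $C$ denote positive constants that may change from line to line.

Let $(Z,W)\in\mathbb R^p\times\mathbb R^m$ consist of $N$ coordinates of $U$. Let $e$ be the first unit vector of $\mathbb R^p$, and put
$$
k=N(p-1),\quad V=\|W\|^2,\quad \Omega=\frac{1-\|Z\|^2-V}{k},\quad F_u=\frac{\|ue+Z\|^2}{V}\quad(u\ge0).
$$
The density of $(Z,W)$ is $f(y)=c(1-\|y\|^2)_+^{k/2-1}$. The function $f_1=\Omega f$ satisfies $\nabla f_1=-yf$, so integration by parts in $V$ gives
$$
E(V^{\alpha+1})=(m+2\alpha)E(\Omega V^\alpha),\qquad\alpha\ge0. \tag{2.1}
$$
Since $Z$ has a bounded density and $p\ge3$, we also have $\sup_uE(1/F_u)<\infty$.

For $r\in\mathcal B$ and $h=r-a$, define
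$$
D_r(u)=E\left[\frac{\{2N\Omega-2(1+a)V\}\,h(F_u)-Vh^2(F_u)}{F_u}\right]. \tag{2.2}
$$
We write $D_0$ for the case $r\equiv0$.

**Lemma 2.1.** *Let $r\in\mathcal B$ and $L^2=N\theta'\Sigma^{-1}\theta$. The risk of $\delta_{JS}$ minus the risk of $\delta_r$ equals $E(R^2)\,E[D_r(L/\rho)]$.*

**Proof:** Given $R$, each risk is $R^2$ times the risk for radius one at $L/R$. We may therefore take $R=1$, $\Sigma=I$ and $\sqrt N\theta=ue$.

An orthogonal transformation turns the errors into $Z=\sqrt N(\bar Y-\theta)$ and an $(N-1)\times p$ matrix $B$ with $S=B'B$. With $X=ue+Z$, the loss is $\|Z-r(F)X/F\|^2$, where $F=X'(B'B)^{-1}X$.

We use the reduction of James and Stein (1961). Given $Z$, the law of $B$ is invariant under right rotations. Hence $F$ may be replaced by $\|X\|^2[(B'B)^{-1}]_{11}$. The reciprocal of this matrix entry is the squared length of the projection of the first column of $B$ on the orthogonal complement of the other columns. That complement has dimension $m$, and the first column is spherical given $Z$ and the other columns. Thus $(Z,F)$ has the law of $(Z,F_u)$.

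The function $\psi=r(F_u)/F_u$ is constant on rays from the origin of the $(X,W)$ space. Integration by parts along these rays gives $E[(X'Z+V)\psi]=NE[\Omega\psi]$. The risk of $\bar Y$ minus that of $\delta_r$ is therefore
$$
E\big[2\psi X'Z-\psi^2\|X\|^2\big]=E\left[\frac{2N\Omega\,r(F_u)-V\{2r(F_u)+r^2(F_u)\}}{F_u}\right]. \tag{2.3}
$$
Subtracting the case $r\equiv a$ gives (2.2). ∎

Note that (2.3) equals $D_r(u)-D_0(u)$. Next define $q_u$ by $E[\Omega\psi(F_u)]=\int_0^\infty\psi(t)q_u(t)\,dt$ for all $\psi\ge0$, and put
$$
j(t)=t^{p/2-1}(1+t)^{-N/2},\qquad G_r(t)=4r'(t)\{1+r(t)\}-\frac{(m+2)\{r(t)-a\}^2}{t}.
$$

**Lemma 2.2.**

*(a) The function $q_u/j$ is bounded and non-decreasing. For $t>0$, $q_u(t)>0$ exactly when $t>u^2-1$. In particular, $1+F_u\ge u^2$ almost surely.*

*(b) Suppose that $r\in\mathcal B$ is absolutely continuous on $[\omega,\infty)$ with integrable derivative, where $0\le\omega\le(u^2-1)_+$. Then*
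$$
D_r(u)=\int_\omega^\infty G_r(t)q_u(t)\,dt. \tag{2.4}
$$

**Proof:** Let $\zeta$ be one coordinate of a uniform unit vector in $\mathbb R^p$. Polar coordinates for $(ue+Z,W)$ give
$$
\frac{q_u(t)}{j(t)}=c\int_0^\infty\lambda^{N-1}E\Big(1-\lambda^2-u^2+2\lambda u\zeta\sqrt{t/(1+t)}\Big)_+^{k/2}d\lambda .
$$
This is bounded in $t$. It is non-decreasing because $x_+^{k/2}$ is convex and $\zeta$ is symmetric, an argument that goes back to Kariya (1981). The supremum of the bracket over $\lambda$ and $\zeta$ is $1-u^2/(1+t)$. This proves (a).

By (a), we may make $r$ constant on $[0,\omega]$ without changing $D_r(u)$. Put $H=(1+a)h+h^2/2$. Integration by parts in $V$, for fixed $Z$, gives
$$
E[VH(F_u)/F_u]=E\big[\Omega\{(m+2)H(F_u)/F_u-2H'(F_u)\}\big].
$$
Substituting in (2.2) and using $(m+2)(1+a)=N$ proves (b). ∎

**Lemma 2.3.** *Let $r,\tilde r\in\mathcal B$ be bounded by $M$, and let $s>0$. The following statements hold with constants depending only on $N,p,M,s$.*

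*(a) $D_r$ is bounded and continuous, and $|D_r(u)-D_{\tilde r}(u)|\le CE[|r-\tilde r|(F_u)/F_u]$. If $|r-\tilde r|(t)\le\epsilon(1+t)^{1-s/2}$ for all $t$, then*
$$
|D_r(u)-D_{\tilde r}(u)|\le C\epsilon\min(1,u^{-s}).
$$

*(b) For $u\ge2$ and $h=r-a$,*
$$
\left|\int_0^uD_r(v)\,v\,dv+\frac{E(V^2)}2\int_1^{u^2}h^2(t)\frac{dt}t\right|\le C\sup|h|.
$$

*(c) For Borel $\psi\ge0$ and $u_0\ge2$,*
$$
\int_{u_0}^\infty E[\psi(F_u)]u^{s-1}du\le C\int_0^\infty\psi(t)t^{s/2-1}dt,
$$
$$
\int_{u_0}^\infty E[\Omega\psi(F_u)]u^{s-1}du\ge c\int_{4(u_0+1)^2}^\infty\psi(t)t^{s/2-1}dt.
$$

**Proof:** (a) Boundedness and the first inequality follow from (2.2). For continuity, write (2.2) as an integral over $(x,w)=(ue+z,w)$ and use dominated convergence.

For the last inequality with $u\le2$, use $(1+t)^{1-s/2}/t\le1+1/t$. For $u\ge2$ we have $F_u\ge3$, so that
$$
(1+F_u)^{1-s/2}/F_u\le\tfrac43(1+F_u)^{-s/2}\le\tfrac43u^{-s}.
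$$

(b) By (a) with $s=2$, the integral over $[0,2]$ is at most $C\sup|h|$ in absolute value. Fix $(Z,W)$ and put $y(v)=\|ve+Z\|^2$. For $v\ge2$ this function is increasing, $(v-1)^2\le y(v)\le(v+1)^2$, and $v=y'(v)/2-Z_1$. For bounded $\psi$ it follows that
$$
\begin{aligned}
\int_2^u\psi\Big(\frac{y(v)}V\Big)\frac{v\,dv}{y(v)}
&=\frac12\int_{y(2)/V}^{y(u)/V}\psi(t)\frac{dt}t+O(\sup|\psi|)\\
&=\frac12\int_1^{u^2}\psi(t)\frac{dt}t+O\big((1+|\log V|)\sup|\psi|\big).
\end{aligned}
$$
Apply this in (2.2) with $\psi=h$ and $\psi=h^2$, noting that $1/F_v=V/y(v)$ and that $V|\log V|$ is bounded. The main term that is linear in $h$ vanishes, because $E[V\{2N\Omega-2(1+a)V\}]=0$ by (2.1). This proves (b).

(c) For $u\ge2$, the ratio of $u^{s-1}$ to $y(u)^{s/2-1}y'(u)$ lies between two positive constants. So does the ratio of $\int_{u_0}^\infty\psi(F_u)u^{s-1}du$ to
$$
V^{s/2}\int_{y(u_0)/V}^\infty\psi(t)t^{s/2-1}dt.
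$$
Taking expectations gives the upper bound. For the lower bound, multiply by $\Omega$ and restrict to the event $V\ge1/4$. ∎

For a pair $r,\tilde r\in\mathcal B$ and $0<s<\infty$, write
$$
D=D_r-D_{\tilde r},\qquad J_s(u)=\int_0^uD(v)v^{s-1}dv. \tag{2.5}
$$

**Lemma 2.4.** *If $\delta_r$ is as good as $\delta_{\tilde r}$ and $\limsup_{u\to\infty}J_s(u)<0$, then $\kappa<s$.*

**Proof:** Choose $K$ such that $J_s\le-c$ on $[K,\infty)$. Since $D$ is bounded, $J_s(u)\le Cu^s$ for all $u$. By Lemma 2.1, for every $x>0$,
$$
0\le\int_0^{Kx}E[D(L/\rho)]L^{s-1}dL=E[\rho^sJ_s(Kx/\rho)]\le-cE[\rho^s;\rho\le x]+CK^sx^sT(x).
$$
Lemma 1.1 now gives $\kappa<s$. ∎

**Lemma 2.5.** *Suppose that $\kappa<s$, $D\ge0$ and $D(0)>0$. For every $M$ there is $\epsilon>0$ with the following property. If $r^*\in\mathcal B$, $r^*\le M$ and*
$$
|r^*(t)-r(t)|\le\epsilon(1+t)^{1-s/2}\quad\text{for all }t,
$$
*then the risk of $\delta_{r^*}$ is everywhere smaller than that of $\delta_{\tilde r}$.*

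**Proof:** By continuity, $D\ge c$ on some interval $[0,u_1]$ with $0<u_1\le1$. For $L>0$, Lemma 2.3(a) gives
$$
E[(D_{r^*}-D_{\tilde r})(L/\rho)]\ge cT(L/u_1)-C\epsilon E[\min(1,\rho/L)^s].
$$
By (1.3) and Lemma 1.1, the right side is at least $(c'-C'\epsilon)T(L)$, with constants free of $L$. Also $T(L)>0$, since $\kappa<\infty$. At $L=0$ the difference is at least $c-C\epsilon$. It remains to take $\epsilon$ small. ∎

To apply Lemma 2.5 we need functions with $D_r\ge0$. Put
$$
A(t)=\frac1{j(t)}\int_0^tj(v)\frac{dv}v=\int_0^1v^{p/2-2}\Big(\frac{1+t}{1+tv}\Big)^{N/2}dv,
$$
$$
\beta(t)=\frac{tj'(t)}{j(t)}=\frac{p-2-(m+2)t}{2(1+t)},\qquad \Psi(\xi)=\frac{p-2-2\xi}{m+2+2\xi}.
$$
These definitions give
$$
A'>0,\qquad tA'+\beta A=1,\qquad A(t)\sim ct^{m/2+1}\quad(t\to\infty). \tag{2.6}
$$
In particular, $\beta<1/A$ on $(0,\infty)$. The map $\Psi$ is decreasing on $\xi>-(m+2)/2$, with $\Psi(0)=a$ and $\Psi(\beta(t))=t$. Hence $g_0=\Psi(1/A)$ satisfies
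$$
g_0(t)<\min(t,a),\qquad t>0. \tag{2.7}
$$

The next lemma is the argument of Kubokawa (1994). See Maruyama (2003) for spherically symmetric errors.

**Lemma 2.6.** *Let $r\in\mathcal B$ be absolutely continuous, non-decreasing and non-constant, with limit $a$. If $r>g_0$ on $(0,\infty)$, then $D_r\ge0$ and $D_r(0)>0$.*

**Proof:** Lemma 2.2(a) gives $\int_0^tq_u(v)\,dv/v\le A(t)q_u(t)$. Insert
$$
\{a-r(v)\}^2=2\int_v^\infty\{a-r(t)\}r'(t)\,dt
$$
in (2.4) and change the order of integration. This yields
$$
\begin{aligned}
D_r(u)&\ge\int_0^\infty r'\{4(1+r)-2(m+2)(a-r)A\}q_u\,dt\\
&=\int_0^\infty r'(r-g_0)\{4+2(m+2)A\}q_u\,dt.
\end{aligned}
$$
The last integral is non-negative, and it is positive at $u=0$. ∎

## 3 Main Results

We first treat minimaxity and then domination of $\delta_{JS}$. All results refer to the model (1.1). Fix a smooth non-decreasing function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$.

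**Theorem 3.1.**

*(a) Let $\kappa\ge p$. If $r\in\mathcal B$ is not zero almost everywhere and $\delta_r$ is minimax, then $\int_1^\infty r(t)t^{p/2-2}dt=\infty$. In particular, $r$ is not a Schwartz function.*

*(b) Let $\kappa<p$. Then $\delta_r$ dominates $\bar Y$ for some smooth $r\in\mathcal B$ with compact support.*

**Proof:** (a) Suppose that the integral is finite. Then
$$
I_i=\int_{\mathbb R^p}r^i(\|x\|^2)\|x\|^{-2}dx,\qquad i=1,2,
$$
are finite and positive. Replace $ue$ by $\mu$ in (2.3) and integrate over $\mu\in\mathbb R^p$. For fixed $(Z,W)$, the integral of $r^i(F)/F$ is $V^{p/2}I_i$. For the pair $(r,0)$, the number $J_p(\infty)$ is therefore a positive multiple of
$$
2I_1\big\{NE(\Omega V^{p/2})-E(V^{p/2+1})\big\}-I_2E(V^{p/2+1}).
$$
The expression in braces vanishes by (2.1). Hence $J_p(\infty)<0$, and Lemma 2.4 gives the contradiction $\kappa<p$.

(b) Choose $\gamma>0$ and $s$ with $\kappa<s<2+2\gamma<p$. Let $\psi(t)=d(1+t)^{-\gamma}$. If $d>0$ is small, then
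$$
G_\psi(t)-G_0(t)\ge\frac{\psi(t)}t\{2(p-2)-(m+2)d-4\gamma(1+d)\}>0.
$$
Thus $D_\psi-D_0>0$ by (2.4). The function $r(t)=\{1-\chi(t/K)\}\psi(t)$ is smooth with compact support, and
$$
|r-\psi|(t)\le dK^{s/2-1-\gamma}(1+t)^{1-s/2}.
$$
Lemma 2.5 applies when $K$ is large. ∎

We turn to conditions (i) and (iii). Maruyama and Strawderman (2005) obtained them from the exponential form of the normal density. Here Lemma 2.4 takes the place of that argument. It also gives a strengthening of (iii) that requires neither a derivative nor a limit.

Call $\varphi\in\mathcal B$ *attainable* if $\delta_r$ dominates $\delta_{JS}$ for some $r\in\mathcal B$ that agrees with $\varphi$ for all large $t$. Attainability will always be proved by the same construction. Fix a smooth non-decreasing function $b$ with $b(0)=a/2$ and $b=a$ on $[a/2,\infty)$. Since $b(t)\ge\min(t,a)$, (2.7) and Lemma 2.6 give $D_b\ge0$ and $D_b(0)>0$. For $K\ge\max(1,a)$, put
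$$
r_K(t)=b(t)+\chi(t/K)\{\varphi(t)-a\}. \tag{3.1}
$$
Then $0\le r_K\le\max(a,\sup\varphi)$ and $r_K=\varphi$ on $[2K,\infty)$. Moreover, $r_K$ is smooth when $\varphi$ is.

**Theorem 3.2.**

*(a) Let $\kappa\ge2$ and $r\in\mathcal B$. If $\delta_r$ is as good as $\delta_{JS}$, then*
$$
\int_1^\infty\{r(t)-a\}^2\frac{dt}t<\infty,
$$
*so condition (iii) holds. If $\delta_r$ is minimax and $r$ has a limit $\ell$, then $\ell\le2a$.*

*(b) Let $\kappa<2$. Then every $\varphi\in\mathcal B$ is attainable. In particular, $\delta_r$ dominates $\delta_{JS}$ for some smooth $r$ with compact support. For every finite $\ell\ge a$, it also does so for some smooth non-decreasing $r$ with limit $\ell$.*

**Proof:** (a) If the integral is infinite, Lemma 2.3(b) shows that $J_2(u)\to-\infty$ for the pair $(r,a)$. For the pair $(r,0)$, the same lemma gives
$$
J_2(u)=\frac{E(V^2)}2\int_1^{u^2}r(t)\{2a-r(t)\}\frac{dt}t+O(1),
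$$
which tends to $-\infty$ if $\ell>2a$. In either case Lemma 2.4 gives the contradiction $\kappa<2$.

(b) Choose $s\in(\kappa,2)$. Then
$$
|r_K-b|(t)\le\sup|\varphi-a|\;K^{s/2-1}(1+t)^{1-s/2}.
$$
Lemma 2.5, applied to the pair $(b,a)$, gives domination for large $K$. The two special cases are $\varphi\equiv0$ and $\varphi\equiv\ell$. ∎

Thus, when $\kappa<2$, an estimator that equals $\bar Y$ for all large $F$ can be uniformly better than $\delta_{JS}$. Condition (i) fails on a much larger class of laws.

**Theorem 3.3.** *In (a) and (b), suppose that $r\in\mathcal B$ is absolutely continuous and non-increasing on some interval $[\omega,\infty)$, and that $\delta_r$ is as good as $\delta_{JS}$.*

*(a) If $\kappa=\infty$, then $r=a$ on $(\omega,\infty)$. Hence condition (i) is necessary for domination.*

*(b) If $2<\kappa<\infty$, then $r\ge a$ on $[\omega,\infty)$ and $\int_1^\infty|r(t)-a|\,t^{\kappa/2-2}dt<\infty$.*

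*(c) If $\gamma>0$ and $\kappa<2+2\gamma$, then $a+d(1+t)^{-\gamma}$ is attainable, by a smooth $r$, for every $d>0$. Hence condition (i) is not necessary for any law with $\kappa<\infty$.*

**Proof:** In (a) and (b), $G_r\le0$ almost everywhere on $(\omega,\infty)$. Formula (2.4) holds for $u\ge\sqrt{1+\omega}$, so $D_r\le0$ there. We use the pair $(r,a)$.

(a) Suppose that $r(t_0)\ne a$ for some $t_0>\omega$. Then $G_r<0$ almost everywhere near $t_0$. Put $u_0=\sqrt{1+\omega}$ and $u_1=\sqrt{1+t_0}$. By Lemma 2.2 and continuity, $D_r\le-c$ on $[u_0,u_1]$. For $u\ge u_1$ we obtain
$$
sJ_s(u)\le Cu_0^s-c(u_1^s-u_0^s),
$$
where $c$ and $C$ are free of $s$. The right side is negative for large $s$, so Lemma 2.4 gives the contradiction $\kappa<\infty$.

(b) By Theorem 3.2(a), $r$ decreases to $a$ on $[\omega,\infty)$. Lemma 2.4 with $s=\kappa$ gives $\limsup J_\kappa\ge0$. With $u_0=\max(2,\sqrt{1+\omega})$, it follows that $\int_{u_0}^\infty|D_r(u)|u^{\kappa-1}du<\infty$.

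Apply the lower bound of Lemma 2.3(c) with $\psi=-G_r1_{(\omega,\infty)}$. Since $-G_r\ge-4r'$ on $(\omega,\infty)$, we get
$$
\int_{t_1}^\infty\{-r'(t)\}\,t^{\kappa/2-1}dt<\infty,\qquad t_1=4(u_0+1)^2.
$$
Now write $r(t)-a=-\int_t^\infty r'(v)\,dv$ and change the order of integration.

(c) Choose $s\in(\kappa,2+2\gamma)$. Then $|r_K-b|(t)\le dK^{s/2-1-\gamma}(1+t)^{1-s/2}$, and Lemma 2.5 applies for large $K$. ∎

For Student errors, the necessary integral conditions are also sufficient for a non-increasing function to be attainable.

**Theorem 3.4.** *Assume Student errors with $\nu\ge4$. Let $\varphi\in\mathcal B$ be absolutely continuous and non-increasing. Then $\varphi$ is attainable if and only if*
$$
\int_1^\infty\{\varphi(t)-a\}^2\frac{dt}t<\infty\quad(\nu=4),\qquad
\int_1^\infty|\varphi(t)-a|\,t^{\nu/2-3}dt<\infty\quad(\nu>4).
$$

**Proof:** Necessity follows from Theorems 3.2(a) and 3.3(b).

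For any $\nu>2$, the density of $\rho$ is $cx^{-\kappa-1}\eta(x)$, where $\eta(x)=\{x^2/(\nu+x^2)\}^{(Np+\nu)/2}$ increases from $0$ to $1$. Writing $\eta(x)=\int_0^xd\eta(y)$ gives, in the notation (2.5),
$$
E[D(L/\rho)]=cL^{-\kappa}\int_0^\infty J_\kappa(L/y)\,d\eta(y),\qquad L>0. \tag{3.2}
$$
Hence $J_\kappa>0$ on $(0,\infty)$ implies domination, the point $L=0$ being covered by continuity.

Assume the integral condition. Since $\varphi$ is monotone, it tends to $a$. Put $h=r_K-b$. The functions $h$ and $b-a$ have disjoint supports, so $D_{r_K}=D_b+D_{a+h}$. We have
$$
\int_0^uD_b(v)v^{\kappa-1}dv\ge c\min(1,u)^\kappa,\qquad
\left|\int_0^uD_{a+h}(v)v^{\kappa-1}dv\right|\le C\epsilon_K\min(1,u)^\kappa,
$$
where
$$
\epsilon_K=\sup|h|+
\begin{cases}\int_K^\infty h^2(t)\,dt/t,&\kappa=2,\\[2pt] \int_K^\infty|h(t)|\,t^{\kappa/2-2}dt,&\kappa>2.\end{cases}
$$
For $u\le2$, the second bound follows from Lemma 2.3(a). For $u\ge2$, it follows from Lemma 2.3(b) if $\kappa=2$, and from Lemma 2.3(a) and (c) if $\kappa>2$. Since $\epsilon_K\to0$, the pair $(r_K,a)$ has $J_\kappa>0$ for large $K$. ∎

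We close with an example in which the shrinkage function comes from a prior. Stein (1974) suggested adding an atom at the origin to the harmonic prior, and Maruyama (2004) developed this idea. Without the atom, the resulting rule dominates the James–Stein estimator (Kubokawa, 1991; Maruyama, 2003). Maruyama and Strawderman (2005) used their necessary conditions to show that, for normal errors with known covariance, the atom destroys this property. With unknown covariance there is a positive critical weight.

Give $\mu=\sqrt N\Sigma^{-1/2}\theta$ the prior $\int_0^\infty\mathcal N_p(0,\tau I)\,d\tau$, whose density is proportional to $\|\mu\|^{2-p}$, plus an atom of weight $w>0$ at $0$. For normal errors the Bayes equivariant rule (see Maruyama and Strawderman, 2020) has
$$
\frac{r(t)}t=\frac{E[X'(X-\mu)\mid F=t]}{E[\|X\|^2\mid F=t]},\qquad X\sim\mathcal N_p(\mu,I),\quad F=\frac{\|X\|^2}{\chi^2_m}.
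$$
Under the component $v=1/(1+\tau)$, we have $E(X-\mu\mid X)=vX$, and $E[\|X\|^2;F\in dt]$ is a constant times $tv\,j(tv)(1+tv)^{-1}dt$. Integrating against $v^{-2}dv$ on $(0,1)$ and adding the atom at $v=1$ gives $r=g_w$, where
$$
g_w(t)=\frac{\int_0^tv^{p/2-1}(1+v)^{-N/2-1}dv+wt^{p/2}(1+t)^{-N/2-1}}
{\int_0^tv^{p/2-2}(1+v)^{-N/2-1}dv+wt^{p/2-1}(1+t)^{-N/2-1}}. \tag{3.3}
$$
We study this same estimator under every law in (1.1).

**Theorem 3.5.** *Let $w_*=2/(N-p+2)$.*

*(a) If $0<w\le w_*$, then $\delta_{g_w}$ dominates $\delta_{JS}$ for every law in (1.1).*

*(b) There is $w>w_*$ for which $\delta_{g_w}$ dominates $\delta_{JS}$ if and only if $\kappa<N-p+4$. In particular, the bound $w_*$ is exact for normal errors, and for Student errors it is exact if and only if $\nu\ge N-p+6$.*

*(c) If $\kappa\ge N-p+4$, no $\delta_{g_w}$ dominates the positive-part estimator. On the other hand, there are $w>0$ and $\nu_0>2$, depending on $N$ and $p$, such that $\delta_{g_w}$ dominates it under all Student laws with $2<\nu<\nu_0$.*

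**Proof:** Let $P$ and $Q$ be the numerator and denominator in (3.3). Then
$$
P+Q=j\,(A+w),\qquad (p-2)Q-(m+2)P=2j\,(1+w\beta).
$$
Consequently
$$
g_w=\Psi(\xi_w),\qquad \xi_w=\frac{1+w\beta}{A+w}. \tag{3.4}
$$
For $t>0$, $\xi_w$ lies strictly between $\beta$ and $1/A$, so $g_0(t)<g_w(t)<t$. Also $\xi_w\to0$ at infinity, so $g_w\to a$ and $g_w\in\mathcal B$.

(a) The function $\beta$ decreases to $-1/w_*$. For $w\le w_*$, the numerator of $\xi_w$ is therefore positive and decreasing, while its denominator is increasing. Hence $g_w$ is strictly increasing, and Lemmas 2.6 and 2.1 apply.

(b) Let $w>w_*$. Then $1+w\beta$ has a negative limit, and
$$
(A+w)^2\xi_w'=w\beta'(A+w)-(1+w\beta)A'.
$$
Here $\beta'=O(t^{-2})$, whereas $A'\sim(m/2+1)A/t$ by (2.6). Thus $\xi_w'>0$ for large $t$. It follows that $g_w$ is eventually strictly decreasing, with $g_w(t)-a\sim ct^{-m/2-1}$. If $\kappa\ge m+4$, parts (a) and (b) of Theorem 3.3 show that $\delta_{g_w}$ is not as good as $\delta_{JS}$.

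Now let $\kappa<m+4$. From (3.4),
$$
\xi_w-\xi_{w_*}=\frac{(w-w_*)(\beta A-1)}{(A+w)(A+w_*)}.
$$
Since $\xi_{w_*}>0$, it follows from (2.6) that, for $w$ near $w_*$,
$$
|g_w-g_{w_*}|(t)\le C|w-w_*|(1+t)^{-m/2-1}.
$$
Lemma 2.5, with the pair $(g_{w_*},a)$ and $s=m+4$, gives domination for all $w$ near $w_*$.

(c) Write $r_+(t)=\min(t,a)$. By Lemma 2.6, $\delta_{r_+}$ dominates $\delta_{JS}$. When $\kappa\ge m+4$, part (b) therefore excludes $w>w_*$. When $w\le w_*$, we have $g_w<r_+$ on $(0,\infty)$, so at $\theta=0$ the loss of $\delta_{g_w}$ is almost surely larger than that of $\delta_{r_+}$. This proves the first assertion.

As $w\to\infty$, $g_w(t)/t\to1$ boundedly, so the risk of $\delta_{g_w}$ at $\theta=0$ tends to zero. Fix $w$ so large that $D=D_{g_w}-D_{r_+}$ has $D(0)>0$. Then $D\ge c$ on some interval $[0,u_1]$, and $|D(u)|\le Cu^{-2}$ by Lemma 2.3(a). None of these constants involves $\nu$.

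For $\kappa=\nu-2<1$, $J_\kappa$ is positive on $(0,u_1]$. For $u\ge u_1$,
$$
J_\kappa(u)\ge u_1^\kappa\big(c/\kappa-Cu_1^{-2}\big).
$$
This is positive for small $\kappa$, and (3.2) completes the proof. ∎

## 4 Conclusions

For bounded non-negative shrinkage functions and jointly elliptical errors with finite covariance, we have found the exact scope of the conditions in Arashi (2012). Condition (i) is necessary for dominating the James–Stein estimator if and only if $\kappa=\infty$. Condition (iii) is necessary, and Baranchik's bound $2a$ is necessary for minimaxity among non-decreasing $r$, if and only if $\kappa\ge2$. The Schwartz class contains a minimax estimator other than the sample mean if and only if $\kappa<p$.

These thresholds have a common cause. When $L$ is large, $F$ is moderate only if $R$ is at least of order $L$. That event enters the risk with a weight of order $T(L)$. Under a heavy tail, a gain on this event can pay for a loss at large values of $F$.

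The arguments use the common radius in (1.1), and they do not cover independent non-normal observations. The cut-off $K$ in (3.1) depends on the law of $R$, and we have not optimized it. For $\kappa<N-p+4$, we have shown that some $\delta_{g_w}$ dominates the positive-part estimator only for Student laws with $\nu$ near $2$. The remaining laws in that range are left open.
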